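# A one-eighth law for stable equilibria in a minimal Gaussian model of partially reciprocal ecosystems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how often the minimally nonlinear model of a large random ecosystem has a stable species composition. Thomsen, Dubbeldam and Hanel report from simulations that equilibrium dynamics dominate for all non-negative correlation strengths $\xi$. For $d\times d$ community matrices from the real elliptic Ginibre ensemble with any fixed $\xi\in(-1,1)$, we prove that the probability that a stable equilibrium exists has exact order $(\log d/d)^{1/8}$. Our explicit upper and lower bounds differ asymptotically by a factor of four. In this range, stable equilibria are therefore a very slowly decaying finite-size effect. The upper bound rests on the exact asymptotics of the probability that the rightmost eigenvalue of such a matrix is real. The lower bound follows from counting oriented continuation paths, along which the diversity is shown to be nearly constant.

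## I. Introduction

Since the work of May [1], the stability of large ecological communities has been studied through the spectra of random matrices. When species can die out, the relevant matrix is a submatrix selected by the dynamics. The minimally nonlinear model [2] isolates this selection. Its populations evolve linearly, subject only to non-negativity, and can go extinct and be revived in finite time.

Thomsen, Dubbeldam and Hanel [3] relate the compositions accessible in this model to Gardner volumes. They describe a self-organization process that ends at a submatrix whose leading eigenvalue is real, and whose leading eigenvector is positive and resists every revival. For symmetric interactions, $\xi=1$, such a stable equilibrium always exists. From simulations with $200$ species they infer that equilibrium dynamics dominate throughout $\xi\in[0,1]$. With $2^d-1$ submatrices to choose from, one might expect this to persist for large $d$.

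The question is tied to the *Saturn effect*: the rightmost eigenvalue of a real Gaussian matrix is often real at moderate size, although the probability of this tends to zero [4–6]. The speed of the decay was recently noted to be poorly understood [7]. The closest result we know is due to Xu and Zeng [8]. For $\xi=0$ they bound the probability that a real eigenvalue passes the typical position of the rightmost complex one by $n^{-1/8}$, up to logarithms, where $n$ is the matrix size. Large deviations in the elliptic case are treated in [9]. Deciding which eigenvalue leads also requires the joint law of the real and complex extremes.

In this work we show how far the self-organization of [3] extends to large systems. For the Gaussian elliptic ensemble with fixed $|\xi|<1$, a stable equilibrium exists with probability of exact order $(\log d/d)^{1/8}$. A sign symmetry, known for Lotka–Volterra systems [10] and Pareto eigenvalues [11], reduces the expected number of stable equilibria to the probability of the Saturn effect. We compute this probability together with its constant. For the lower bound we must exclude that the expectation is carried by rare matrices with many equilibria. We attach a path to each stable equilibrium, note that at most one path escapes to $+\infty$, and count the others. Lastly, we find the diversity and growth rate of a stable equilibrium, given that one exists.

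## II. The minimal model

We consider $d$ species and a centered Gaussian community matrix $K=(k_{ij})$ with

$$\mathbb E(k_{ij}k_{lm})=d^{-1}(\delta_{il}\delta_{jm}+\xi\,\delta_{im}\delta_{jl}),\qquad -1<\xi<1. \tag{1}$$

This is the real elliptic Ginibre ensemble. Its diagonal entries have variance $(1+\xi)/d$, whereas [3] specifies $1/d$. The two conventions agree at $\xi=0$, and our asymptotic results are proved for (1). Throughout, $\xi$ is fixed, and positive constants $c,C$ may depend on it.

For parameters $\alpha,\beta>0$, the populations obey

$$\dot x_i=\begin{cases}\alpha(Kx)_i-\beta x_i,&x_i>0,\\ \max(0,\alpha(Kx)_i),&x_i=0.\end{cases} \tag{2}$$

An *equilibrium* is a stationary composition $x/\|x\|$. If its set of active species is $I$, then $x_I$ is a positive eigenvector of the principal submatrix $K_I$, with eigenvalue $\lambda$, and $(Kx)_i\le0$ for $i\notin I$. Its diversity is $\gamma=|I|/d$.

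It is convenient to write $Kx=\lambda x-z$ and $w=x-z$, so that $x=w_+$ and $z=w_-$ are the positive and negative parts of $w$. Let $D_I$ be the coordinate projection onto $I$, and let $O_I$ be the open orthant of vectors positive on $I$ and negative elsewhere. The equilibrium condition becomes

$$A_I(\lambda)w=0,\quad w\in O_I,\qquad A_I(\lambda)=(\lambda-K)D_I+D_{I^c}. \tag{3}$$

Note that $\det A_I(\lambda)=\det(\lambda-K_I)$. Since $K$ has a density, almost surely every $K_I$ has simple spectrum, only conjugate eigenvalues share a real part, and null vectors of $A_I(\lambda)$ have no zero coordinate. We discard the exceptional null set.

We call an equilibrium *stable* if $\lambda$ is the leading, that is, rightmost, eigenvalue of $K_I$. These are the feasibility conditions of [3, Sec. IV B]. Every other equilibrium is unstable within its own face. Let $\mathcal N$ be the number of stable equilibria, and set

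$$\kappa=\frac{1-\xi}{1+\xi},\qquad m_d=\sqrt\pi\left(\frac{4\log d}{\kappa^3d}\right)^{1/8}. \tag{4}$$

**Main result:** *For the ensemble (1) with fixed $|\xi|<1$, we have $\mathbb E\mathcal N\sim m_d$ as $d\to\infty$. For all sufficiently large $d$,*

$$\tfrac14\,m_d\ \le\ \mathbb P(\mathcal N\ge1)\ \le\ (1+o(1))\,m_d. \tag{5}$$

## III. Sign symmetry: The upper bound

We begin by counting equilibria on average. For a diagonal sign matrix $S$, the map $K\mapsto SKS$ preserves the law of $K$ and the spectrum of each $K_I$. It sends a null vector $w$ of $A_I(\lambda)$ to $Sw$. Exactly two of the $2^d$ matrices $S$ place $Sw$ or $-Sw$ in $O_I$. Hence, for every property $\mathcal P$ unchanged by sign flips,

$$\mathbb E\,\#\{\text{equilibria on }I\text{ with }\mathcal P\}=2^{1-d}\,\mathbb E\,\#\{\text{real eigenvalues of }K_I\text{ with }\mathcal P\}. \tag{6}$$

Let $X_n$ be the $n\times n$ elliptic matrix with off-diagonal variance one, so that $\sqrt d\,K_I$ has the law of $X_{|I|}$. If $p_n$ is the probability that the leading eigenvalue of $X_n$ is real, then

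$$\mathbb E\mathcal N=2^{1-d}\sum_{k=1}^d\binom dk p_k. \tag{7}$$

Thus the exponentially many submatrices contain fewer than two stable equilibria on average.

To describe the right edge of the spectrum, we define

$$\zeta_n(t)=\sqrt n\left(e^{t/\sqrt{\kappa n}}+\xi e^{-t/\sqrt{\kappa n}}\right),\quad Q(t)=\frac{e^{-t^2}}{4\sqrt\pi\,t},\quad q_n=\left(\frac{2\log n}{\kappa^3n}\right)^{1/8}. \tag{8}$$

Let $R(t)$ be the number of real eigenvalues of $X_n$ above $\zeta_n(t)$. The following estimates are proved in Appendix A.

**Decay of the Saturn effect:** *For fixed $|\xi|<1$ and $n\to\infty$,*

$$p_n\sim\frac{\sqrt\pi}{2}\,q_n. \tag{9}$$

*If $t=t_n>0$ satisfies $Q(t)/q_n\to v\in(0,\infty)$, then*

$$\mathbb P(R(t)\text{ is odd})\sim vq_n,\qquad \mathbb E\lfloor R(t)/2\rfloor=O(q_n^2), \tag{10}$$

$$\mathbb P\big(\text{the leading eigenvalue is real and exceeds }\zeta_n(t)\big)\sim q_n\int_0^ve^{-r^2}dr. \tag{11}$$

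*Moreover,*

$$\mathbb E R(\tfrac12\log n)\le e^{-c\log^2n}. \tag{12}$$

The binomial weights in (7) concentrate at $k\sim d/2$. Therefore (9) gives $\mathbb E\mathcal N\sim\sqrt\pi\,q_{d/2}=m_d$, and Markov's inequality gives the upper bound in (5).

## IV. Continuation paths: The lower bound

### A. Oriented paths

We introduce an auxiliary vector $b$ with independent $N(0,d^{-1})$ entries, independent of $K$, and consider

$$A_I(\lambda)w=b,\qquad w\in O_I. \tag{13}$$

This is a linear complementarity problem with parameter $\lambda$. We orient its solution curves by the classical determinant rule; see [12, 13].

A *segment* on $I$ is a maximal open interval of $\lambda$ on which $A_I(\lambda)$ is invertible and $A_I(\lambda)^{-1}b\in O_I$. There are finitely many segments. We orient a segment upward if $\det A_I>0$ on it, and downward otherwise.

Almost surely, $b$ lies in the range of no singular $A_I(\lambda)$. Also, the real zeros of the coordinates of $A_I(\lambda)^{-1}b$ are simple and distinct. To see this, apply Sard's theorem to $(\lambda,w)\mapsto A_I(\lambda)w$ on $\{w_i=0\}$ and on $\{w_i=w_j=0\}$. A finite endpoint of a segment is therefore of one of two types.

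**Pivots:** One coordinate $w_i$ vanishes. Let $J$ differ from $I$ in species $i$ only. The matrices $A_I$ and $A_J$ differ only in column $i$, so their solutions agree at the endpoint. For nearby $\lambda$, Cramer's rule gives

$$(A_I^{-1}b)_i\det A_I=(A_J^{-1}b)_i\det A_J.$$

Exactly one segment on $J$ therefore shares the endpoint. It lies on the opposite side if the determinants have equal signs, and on the same side otherwise. In both cases one segment enters the pivot and the other leaves it.

**Equilibria:** The endpoint is a pole, and the direction of $w$ tends to a solution of (3). The pole is simple, so each equilibrium is the endpoint of exactly one segment. Rank the real eigenvalues of $K_I$ from the top. The determinant is positive just above an eigenvalue of odd rank and negative just below it, so the segment leaves such an equilibrium. At even rank it enters.

The segments thus join into disjoint oriented paths and loops, and *every stable equilibrium starts a path*. For large $\lambda$, problem (13) is solvable only on $I=\{i:b_i>0\}$. Hence *at most one path ends at $+\infty$*.

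The symmetry $(K,b)\mapsto(SKS,Sb)$ gives, for fixed $\lambda$,

$$\mathbb P(\lambda\text{ lies in a downward segment on }I)=2^{-d}\,\mathbb P(\det(\lambda-K_I)<0). \tag{14}$$

The prefactor is half of that in (6). The lower bound comes from this difference.

### B. Counting the paths

We write $L=\log d$ and consider the window

$$W=[\lambda_-,\lambda_+],\qquad\lambda_\pm=\frac{1+\xi}{\sqrt2}\pm\frac L{\sqrt d}.$$

The spectral edge of $K_I$ depends on $|I|$. To compare (6) with (14), we need $|I|$ to vary along a path by much less than its typical fluctuation $\sqrt d$. Call a stable equilibrium on $I$, with $\lambda\in W$, *erratic* if its path reaches a face $J$ with $\big||J|-|I|\big|>d^{0.45}$ before first leaving $W$. In Appendix B we prove

$$\mathbb E\,\#\{\text{erratic equilibria}\}=O(d^{-1}). \tag{15}$$

Put $q=q_{d/2}$, fix $v>0$, and choose $t_0$ with $Q(t_0)=vq$. Set $\theta_k=\zeta_k(t_0)/\sqrt d$ and $\varepsilon=d^{-0.52}$. For $|k-d/2|\le2\sqrt{dL}$ we have $\theta_k\in W$ and $|\theta_{k+1}-\theta_k|\le C/d$. Shifting $\theta_k$ by $O(\varepsilon)$ changes the corresponding value of $Q$ by a factor $1+o(1)$.

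Sizes with $|k-d/2|>\sqrt{dL}$ have total binomial weight at most $2d^{-2}$. By (6), (12) and (14), the expected numbers of equilibria above $\lambda_+$ and of downward segments through $\lambda_+$ are then $O(d^{-1})$.

Let $\mathcal U$ be the set of non-erratic stable equilibria with $k$ active species, where $|k-d/2|\le\sqrt{dL}$, and with $\theta_k+\varepsilon<\lambda<\lambda_+$. From (6), (11) and (15),

$$\mathbb E|\mathcal U|=\Big(2\int_0^ve^{-r^2}dr+o(1)\Big)q. \tag{16}$$

We follow the path of each member of $\mathcal U$ until the first of three events.

1. *It reaches $\lambda_+$.* It must later end at $+\infty$, end at an equilibrium above $\lambda_+$, or cross $\lambda_+$ downward. The expected number of these paths is at most $\mathbb P(\mathcal N\ge1)+O(d^{-1})$.

2. *It ends.* The endpoint is an equilibrium of even rank on a face $J$, with eigenvalue above $\theta_{|J|}-\varepsilon$. By (6) and (10), the expected number is $O(q^2)$.

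3. *It reaches $\theta_k$.* It has then crossed $[\theta_k,\theta_k+\varepsilon]$ downward. This uses total length at least $\varepsilon$ of downward segments at points with $\lambda-\theta_{|J|}\in[-Cd^{-0.55},\varepsilon+Cd^{-0.55}]$. By (14) and (10), the expected length available is $(1+o(1))\varepsilon vq$. The paths are disjoint, so their expected number is at most $(v+o(1))q$.

In the last two cases only faces with $\big||J|-d/2\big|\le2\sqrt{dL}$ occur. Comparing with (16), we conclude that

$$\mathbb P(\mathcal N\ge1)\ge\Big(2\int_0^ve^{-r^2}dr-v-o(1)\Big)q\ge\Big(v-\tfrac23v^3-o(1)\Big)q. \tag{17}$$

At $v=2^{-1/2}$ the coefficient is $\sqrt2/3>\sqrt\pi/4$. This proves the lower bound in (5).

## V. Radial dynamics: The growth rate

We now consider the total population, which at an equilibrium grows at rate $\alpha\lambda-\beta$. By the lower bound in (5), any class of stable equilibria with expected size $o(m_d)$ is absent with probability tending to one, even after conditioning on $\mathcal N\ge1$.

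By (7) and (9), this applies to equilibria with $\sqrt d\,|\gamma-\frac12|>h_d$, for any $h_d\to\infty$. Write $\lambda=\zeta_k(t)/\sqrt d$, where $k=|I|$. By (9) and (11), it also applies when $t$ lies outside $(1\pm\delta)\sqrt{L/8}$, for any fixed $\delta>0$. Inside this range, $\zeta_k(t)=(1+\xi)\sqrt k+\sqrt{1-\xi^2}\,t+o(1)$.

Conditionally on $\mathcal N\ge1$, all stable equilibria therefore satisfy, in probability,

$$\gamma=\frac12+O(d^{-1/2}),\qquad \lambda=\frac{1+\xi}{\sqrt2}+(1+o(1))\sqrt{\frac{(1-\xi^2)\log d}{8d}}. \tag{18}$$

They lie at the critical diversity of [3], just above the lower end of the stability gap described there.

## VI. Discussion and Outlook

The upper bound in (5) shows that the dominance of stable equilibria does not extend to large $d$ for any fixed $|\xi|<1$ in the ensemble (1). The lower bound shows that the rate of decay cannot be improved. This rate is compatible with the simulations in [3]: for $\xi=0$, the leading-order expression $m_d$ falls below $1/2$ only near $d=1.4\times10^6$.

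Our result concerns the existence of stable equilibria. If $\mathcal N=0$, the argument of [3, Sec. IV B] shows that a solution can avoid further events only inside the non-leading subspace of its face, which is a null set there. Extinction events are not invertible, and we do not claim that the initial conditions reaching these sets are also null.

Several of our tools have close relatives. Sign invariance has long been used to count pivots in complementarity algorithms [14]. Appendix B is a smoothed two-point form of the Kac–Rice counting of equilibria [15], and its change of variables is the cavity field of theoretical ecology [16]. We leave open the exact constant in (5), the extension to other entry distributions, and the crossover when $\xi\to1$ with $d$.

## Appendix A: Spectral edge computation

We prove (9)–(12) and a determinant bound. Notation is local to each appendix, and the estimates here are locally uniform in $\xi$.

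**Pfaffian formulas:** Let $\Delta=\prod_{i<j}(z_i-z_j)$ and $c_n^{-1}=2^{n(n+1)/4}(1+\xi)^{n/2}\prod_{l\le n}\Gamma(l/2)$. By [17] and [18, Eq. (2.7)], the unordered spectrum of $X_n$ has density $c_n|\Delta|$ times the weights

$$e^{-z^2/2(1+\xi)}\qquad\text{and}\qquad 2e^{-\operatorname{Re}(z^2)/(1+\xi)}\operatorname{erfc}\Big(\sqrt{\tfrac2{1-\xi^2}}\operatorname{Im}z\Big),$$

one for each eigenvalue on the real line and in the upper half-plane, respectively.

Define Hermite polynomials by $P_0=1$, $P_1=z$ and $P_{j+1}=zP_j-\xi jP_{j-1}$, and put

$$a_j=\frac{P_{j+1}(z)P_j(z')-P_j(z)P_{j+1}(z')}{(z-z')\,j!},\qquad \mathcal K_n(z,z')=\frac{z-z'}{2\sqrt{2\pi}(1+\xi)}\sum_{j=0}^{n-2}a_j.$$

Then, for even $m$,

$$\mathbb E\det(z-X_n)\det(z'-X_n)=n!\sum_{j=0}^na_j, \tag{A1}$$

$$\frac{c_n}{c_{n-m}}\,\Delta(z_1,\dots,z_m)\,\mathbb E\prod_{i=1}^m\det(z_i-X_{n-m})=\operatorname{Pf}[\mathcal K_n(z_i,z_j)]. \tag{A2}$$

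For even $n$, $0<\xi<1$ and conjugate pairs of arguments, these are the correlation formulas [18, Eqs. (4.7), (5.4), (5.5)]. As polynomial identities they hold for all arguments. Now divide (A1) by $(zz')^n$ and (A2) by $(c_n/c_{n-2})^{m/2}\prod z_i^n$, and expand at infinity. By Wick's formula and the explicit Hermite coefficients, every coefficient is a polynomial in $n$ and $\xi$. The identities therefore extend to odd $n$ and all $|\xi|<1$.

Sending one argument to infinity gives (A2) for odd $m$. The kernel is then $\mathcal K_{n+1}$, and the Pfaffian is bordered by the entries $\psi(z_i)$, where $\psi=(c_n/c_{n-1})P_{n-1}$.

**Kernel asymptotics:** Write $z=\sqrt n(u+\xi/u)$ with $|u|\ge1-c$, where $(1-c)^2>|\xi|$. For $j\le n$, let $h_j$ be the root of larger modulus of $h^2-zh+\xi j=0$. The level sets of $|u|$ are nested ellipses, so $|h_j|\ge\sqrt j\,|u|$. Also $|h_j|\ge|z|/2$ and $h_j-h_{j-1}=O(n^{-1/2})$. The ratios $r_j=P_{j+1}/P_j$ satisfy $r_0=h_0$ and

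$$r_j-h_j=\frac{\xi j}{r_{j-1}h_j}(r_{j-1}-h_j).$$

Since $|\xi|/|u|^2$ is bounded below one, induction gives $r_j-h_j=O(n^{-1/2})$. After decreasing $c$, Cauchy's estimate bounds the divided differences of this error by $O(1/n)$. With primes referring to $z'$, we obtain

$$a_j=\frac{P_j(z)P_j(z')}{j!}\,\frac{1+O(1/n)}{1-\xi j/(h_jh_j')},\qquad \frac{a_{j-1}}{a_j}=\frac j{h_jh_j'}\big(1+O(1/n)\big). \tag{A3}$$

We also use the exterior Plancherel–Rotach formula, which is uniform on this domain (see [19]):

$$P_n(z)\sim n^{n/2}u^ne^{n\xi/2u^2}(1-\xi/u^2)^{-1/2}. \tag{A4}$$

Let $z=\zeta_n(\tau)$ and $z'=\zeta_n(\tau')$, where $\tau,\tau'=o(\sqrt n)$ have real parts at least $t_1=\frac1{10}\sqrt{\log n}$. By (A3), $a_{j-1}/a_j=(uu')^{-1}+O((n-j+1)/n)$, and its modulus is at most $e^{-ct_1/\sqrt n}$. Summing gives

$$\big(1-(uu')^{-1}\big)\sum_{j\le n-2}a_j=a_{n-2}\big(1+O(t_1^{-2})\big).$$

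With Stirling's formula this yields

$$\mathcal K_n(z,z')=(1+o(1))\,\psi(z)\psi(z')\,\frac{\tau-\tau'}{\tau+\tau'}, \tag{A5}$$

and the same holds for $\mathcal K_{n+1}$. For arbitrary $|u|,|u'|\ge1$, (A3) gives $|\mathcal K_n|\le n^C|uu'\psi(z)\psi(z')|$.

For $u=re^{i\phi}$, substitution in (A4) gives

$$|\psi(z)|\,e^{-\frac{\operatorname{Re}(z^2)}{2(1+\xi)}-\frac{(\operatorname{Im}z)^2}{1-\xi^2}}\sim\frac{e^{n[F_\xi(r)\cos^2\phi+F_{-\xi}(r)\sin^2\phi]}}{2\sqrt{\pi(1+\xi)|u^2-\xi|}}, \tag{A6}$$

where $F_\xi(1)=0$ and $F_\xi'(r)=-(1-\xi/r^2)(r-1/r)/(1+\xi)$. In particular, $F_{\pm\xi}(r)\le-c(r-1)^2$ for $r\ge1$, and $F_\xi(e^\delta)=-\kappa\delta^2+O(\delta^3)$.

**Mixed moments:** Let $M(t)$ count the eigenvalues in the open upper half-plane with real part above $\zeta_n(t)$. Set

$$Y_0=1,\qquad Y_1(t)=\mathbf 1\{R(t)\text{ odd}\},\qquad Y_2(t)=\lfloor R(t)/2\rfloor.$$

Integrate out all but $j\le2$ real and $l$ upper half-plane eigenvalues. Up to a constant phase, the result is the product of their weights and the left side of (A2) with $m=j+2l$, but with $|\det|$ at the real points, which we take in decreasing order. Dropping these absolute values gives a real eigenvalue of rank $i$ the sign $(-1)^{i+1}$. It gives a pair of ranks $i<i'$ the sign $(-1)^{i+i'+1}$. These signs sum to $Y_1$ and $Y_2$. Thus $\mathbb E[Y_j(t)\,(M(t'))_l]$, where $(M)_l$ is the falling factorial, is an integral of the weighted Pfaffian.

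Since $R=Y_1+2Y_2$, equation (A6) and the crude kernel bound prove (12). They give the same bound for non-real eigenvalues with $\operatorname{Re}\tau\ge\frac12\log n$. All counts are at most $n$, so we may restrict the integrals to $\operatorname{Re}\tau\le\frac12\log n$ with negligible error.

Take $t,t'\in[t_1,\sqrt{\log n}]$ and write $\tau=s+iy$. The condition $\operatorname{Re}z>\zeta_n(t')$ becomes

$$s>t'+(1+o(1))\frac{y^2}{2\kappa^{3/2}\sqrt n},$$

so $y=O(n^{1/4}\log n)$. Absorb the factors $\psi$ into the weights. In the coordinates $(s,y)$, a real point and a conjugate pair then have asymptotic weights

$$\frac{e^{-s^2}}{2\sqrt\pi}\qquad\text{and}\qquad\frac{e^{-2s^2}}{2\pi}\,e^{2y^2}\operatorname{erfc}(\sqrt2y)\le\frac{Ce^{-2s^2}}{1+y}.$$

The Pfaffian has entries $(1+o(1))(\tau-\tau')/(\tau+\tau')$ and border entries $1$. Hence $\mathbb EY_1(t)\sim Q(t)$ and $\mathbb EY_2(t)=O(Q(t)^2)$, which proves (10).

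The terms of the Pfaffian that match every complex point with its own conjugate contribute $\Lambda_j^l\,\mathbb EY_j(t)$. Here $\Lambda_j$ is the integral for one pair, which depends on $j$ only through the choice of kernel. It satisfies

$$\Lambda_j\sim\int_0^\infty\!dy\int_{t'+y^2/(2\kappa^{3/2}\sqrt n)}^\infty\frac{e^{-2s^2}\,ds}{(2\pi)^{3/2}s}\sim\frac12Q(t')^2\Big(\frac{\kappa^3n}{t'^2}\Big)^{1/4}. \tag{A7}$$

For the other terms, assign height $|y|$ to each point and height zero to the border. An entry joining heights $y,y'$ is at most

$$C\log n\,\sqrt{\frac{(1+y)(1+y')}{1+|y-y'|}}.$$

The numerators cancel the factors $(1+y)^{-1}$ in the weights. A pair not matched with itself retains two factors $(1+|y-y'|)^{-1/2}$. By Cauchy–Schwarz, its $y$-integral is then $O(\log n)$ instead of order $n^{1/4}$. Absorbing the logarithms, we find for fixed $l$

$$\mathbb E\big[Y_j(t)(M(t'))_l\big]=\Lambda_j^l\big[\mathbb EY_j(t)+O(Q(t)^jn^{-1/5})\big]. \tag{A8}$$

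**The leading eigenvalue:** Define $t(v)$ by $Q(t(v))=vq_n$. For fixed $v$ we have $t(v)^2\sim\frac18\log n$, so (A7) at $t'=t(v')$ tends to $v'^2$. By (A8) and the method of moments, $M(t(v'))$ conditioned on $Y_1(t(v))=1$ is asymptotically Poisson with this mean. Together with (10), this gives

$$\mathbb P\big(R(t(v))\ge1,\ M(t(v'))=0\big)=\big(ve^{-v'^2}+o(1)\big)q_n.$$

For $v_1<v_2$, consider the event that the leading eigenvalue is real and lies between the levels $t(v_2)$ and $t(v_1)$. Up to $o(q_n)$, its probability lies between $(v_2-v_1)e^{-v_2^2}q_n$ and $(v_2-v_1)e^{-v_1^2}q_n$. Riemann sums prove (11).

It remains to control large $v$. For $1\le v\le n^{1/10}$, the quantity (A7) at $t'=t(v)$ is of order $v^2$. Expanding $\mathbb E[Y_j(M-\Lambda_j)^2]$ with (A8) gives

$$\mathbb E\big[Y_j(t(2v))\,\mathbf 1\{M(t(v))=0\}\big]\le C(vq_n)^jv^{-2}.$$

By the cases $j=1,2$, a leading real eigenvalue lies between the levels $t(2v)$ and $t(v)$ with probability at most $Cq_n/v$. By the case $j=0$, it lies below the level $t(n^{1/10})$ with probability $O(n^{-1/5})=o(q_n)$. A dyadic sum bounds the contribution of $v\ge V$ by $(C/V+o(1))q_n$. Letting $V\to\infty$ in (11) proves (9).

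**A determinant bound:** Let $L=\log d$, $a=2^{-1/2}$ and $H_k(\lambda)=(\lambda-\xi a)^ke^{\xi d/4}$. For $|I|=k$, $|k-d/2|\le L\sqrt d$ and $\lambda=(1+\xi)a+O(L/\sqrt d)$, we claim that

$$\mathbb E\det(\lambda-K_I)^2\le H_k(\lambda)^2e^{CL^2}. \tag{A9}$$

Take $n=k$ and $z=z'=\sqrt d\,\lambda$. The ratios in (A3) are at most $1+CL/\sqrt d$, and at most $1+C/d$ once $j\le k-CL\sqrt d$. By (A1), the left side of (A9) is at most $e^{CL^2}d^{-k}P_k(z)^2$.

By (A4), $d^{-k/2}P_k(z)$ is of order $\exp[k\log(\lambda-\xi\vartheta)+d\xi\vartheta^2/2]$, where $\vartheta=k/(\sqrt d\,h_k)=a+O(L/\sqrt d)$. This value of $\vartheta$ is a stationary point of the exponent. Replacing it by $a$ therefore costs $O(L^2)$, which proves (A9).

## Appendix B: Diversity along a path

We prove (15) by comparing an equilibrium with a later point on its path. We keep $L$, $a$ and $H_k$ from (A9).

**Critical pairs:** Consider $w=x-z\in\overline{O_I}$ and $w'=x'-z'\in\overline{O_J}$, together with numbers $\lambda,\lambda'$ and $\mu\ge0$. We normalize by $\|x\|=1$ and $x^\top x'=1$, and write

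$$x'=x+su,\quad\mu=s\nu,\quad\|u\|^2+\nu^2=1,\quad p=\|u\|^2,\quad\chi=\frac{x^\top z'+x'^\top z}{s^2}.$$

Then $u\perp x$ and $\chi\ge0$. Let $k=|I|$ and $k'=|J|$. We call the pair *critical* if the following conditions hold:

- $\lambda,\lambda'\in W$, both $k$ and $k'$ are within $L\sqrt d$ of $d/2$, and $\|w\|,\|w'\|\le10$;
- $d^{-6}\le s\le d^{-1/7}$ and $\chi\le d^{-1/8}$;
- at least one of the following holds:

$$s=d^{-1/7},\qquad\chi=d^{-1/8},\qquad|k-k'|>d^{0.45}. \tag{B1}$$

These conditions do not involve $K$ or $b$. The pair is *realized* if $A_I(\lambda)w=0$ and $A_J(\lambda')w'=\mu b$.

Set $\rho=\lambda-\xi a$, $\rho'=\lambda'-\xi a$ and $\omega=-\xi\,x'^\top z/\rho$. Then $\rho,\rho'=a+O(L/\sqrt d)$ and $|\omega|\le2s^2d^{-1/8}$. Divide the critical pairs into polynomially many cells, in each of which $(\lambda,\lambda',\mu,s,p,\chi,\omega)$ varies by at most $d^{-200}$. Fix a representative of each cell.

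**Reduction to critical pairs:** Call a face $I$ of size $k$ *regular* if $|k-d/2|\le L\sqrt d$ and, with $B=\lambda-K_I$,

$$\det(B^\top B+25d^{-20})\le H_k(\lambda)^2e^{C'L^2} \tag{B2}$$

at every representative value of $\lambda$ or $\lambda'$.

Expanding in minors bounds the left side by $\mathbb E_G\det(B+5d^{-10}G)^2$, where $G$ has independent standard Gaussian entries. The perturbed matrix is again elliptic, with scale and correlation changed by $O(d^{-19})$. By (A9) and Markov's inequality, for $C'$ large, a uniformly chosen face is irregular with probability at most $d^Ce^{-L^2}$.

For each face, at most $d^2+d$ zeros and poles of the coordinates of $A_I(\lambda)^{-1}b$ cut the line into intervals. Each interval is a segment for exactly one sign flip, and regularity is invariant under flips. The expected number of segments on irregular faces is thus $O(d^{-1})$. Paths are disjoint, so we may discard all equilibria whose paths meet such a face.

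By (6), we may also discard stable equilibria with $\|K\|>4$, $\|b\|>4$ or $\min_i|w_i|<d^{-5}$. The first two events are exponentially unlikely. For the third, orthogonal invariance makes the unit eigenvector of $K_I$ uniform up to sign, given the spectrum. The remaining coordinates of $w$ are independent $N(0,d^{-1})$ variables. The expected number discarded is again $O(d^{-1})$.

Follow the path of a remaining erratic equilibrium $w$, scaling the solution of (13) by $\mu$ so that $x^\top x'=1$. At its start, $s\to0$. Whenever $s<d^{-6}$, we have $x_i'>0$ on $I$ and $(Kx'+\mu b)_i\le-d^{-5}+8s<0$ off $I$. Thus $w'\in O_I$ and $\chi=0$ there. By continuity, the first point satisfying (B1) gives a realized critical pair. It remains to count these pairs.

**The Gaussian density:** Fix a critical pair, and let $\mathfrak p$ be the density at zero of $(A_I(\lambda)w,\,A_J(\lambda')w'-\mu b)$. The equations can be written as

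$$Kx=h:=\lambda x-z,\qquad Ku+\nu b=h_1:=(\lambda'x'-z'-h)/s.$$

The vector $Kx$ has covariance $(1+\xi xx^\top)/d$. Given $Kx=h$, the vector $Ku+\nu b$ has mean $\xi(u^\top h)x=(\omega\rho/s)x$ and covariance $(1+\xi uu^\top-\xi^2p\,xx^\top)/d$. Also $u^\top h_1=\lambda'p+\chi$. Define

$$g=\rho x-z,\qquad g'=\rho'x'-z',\qquad f_0=\frac{g'-g-\omega g_+}s,\qquad\eta=\rho'p+\chi-a.$$

Then $h_1$ minus its conditional mean equals $f_0+\xi au$, and $u^\top f_0=a+\eta$. After division by $d$, the quadratic form of the first Gaussian equals

$$\|g\|^2+\frac\xi2-\frac{\xi(\rho-a)^2}{1+\xi},$$

and that of the second is at least

$$\|f_0\|^2+\frac\xi2-\frac{\xi\eta^2}{1+\xi p}.$$

For $\sigma>-1$, put $f=f_0+\sigma\rho'(x'-x)/s$. With the scalar parameters held fixed, $T:(w,w')\mapsto(g,f)$ is a piecewise linear bijection of $\mathbb R^{2d}$. Its Jacobian on $O_I\times O_J$ is $\mathcal J=\rho^k((1+\sigma)\rho')^{k'}s^{-d}$. If $\Phi$ is the density of $2d$ independent $N(0,d^{-1})$ variables, we obtain

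$$H_k(\lambda)H_{k'}(\lambda')\,\mathfrak p\le e^{CL^2+d\Psi}\,\mathcal J\,\Phi(g,f), \tag{B3}$$

$$\Psi=\frac{\xi\eta^2}{2(1+\xi p)}+\sigma\rho'(a+\eta)+\frac{\sigma^2\rho'^2p}2-\frac{k'}d\log(1+\sigma).$$

We choose $\sigma$ from the representative of the cell. If $|\eta|\ge L^2/\sqrt d$, we take $\sigma=-2a\eta/(1+p)$. Since $-a\le\eta\le o(1)$, we have $-o(1)\le\sigma\le1$, and so $\sigma-\log(1+\sigma)\le(\frac12+o(1))\sigma^2$. Hence

$$\Psi\le-\frac{(1-\xi)\eta^2}{2(1+p)(1+\xi p)}+o(\eta^2),\qquad d\Psi\le-cL^4. \tag{B4}$$

In the other cells we take $\sigma=0$, so that $d\Psi\le CL^4$. We show next that in these cells $(g,f)$ is very unlikely under $\Phi$.

**Concentration:** Let $(g,f)$ have density $\Phi$, and put $g'=g+sf+\omega g_+$. Consider $S_1=g_+^\top g'_-$ and $S_2=g_-^\top g'_+$. Their summands are independent and lie between $0$ and $s^2f_i^2$. Gaussian integration gives $\mathbb ES_1,\mathbb ES_2=(1+o(1))s^3/(6\pi)$.

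A coordinate changes from negative to positive with probability $\arctan(s)/2\pi$, and from positive to negative with probability $\arctan(s/(1+\omega))/2\pi$. The net change in the number of positive coordinates has mean $O(ds|\omega|)=O(d^{4/7-1/8})=o(d^{0.45})$ and variance $O(d^{6/7})$.

By Bernstein's inequality, outside an event of probability $e^{-d^{0.04}}$,

$$S_1,S_2=(1+o(1))\frac{s^3}{6\pi}+O(s^2d^{-0.4}),\quad|g_+^\top f|\le d^{-0.4},\quad|k-k'|\le d^{0.45}, \tag{B5}$$

where $k,k'$ count the positive coordinates of $g,g'$.

These estimates exclude each alternative in (B1). The third is excluded directly. For a critical pair, $S_1=\rho\,x^\top z'$ and $S_2=\rho'x'^\top z$. Thus (B5) gives $\chi=O(d^{-1/7})$, which excludes the second. Finally, multiplying $g'=g+sf+\omega g_+$ by $x^\top$ gives

$$x^\top z'-\xi\,x'^\top z=\lambda'-\lambda-s\,x^\top f.$$

If $s=d^{-1/7}$, the left side is at least $c(1-\xi)d^{-3/7}$, while the right side is $O(L/\sqrt d)$. This excludes the first. All three contradictions persist if $(w,w')$ is moved by $O(d^{-78})$ within $\overline{O_I}\times\overline{O_J}$ and the representative parameters are used.

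**Counting realized pairs:** Fix a cell and use its representative parameters. Let $\mathcal B_{IJ}$ be the $2d^{-80}$-neighborhood of the set of its pairs $(w,w')$ on the faces $I,J$. Let $\varphi$ be the centered Gaussian density on $\mathbb R^d$ with covariance $d^{-200}$ times the identity. Define

$$Z=\sum_{I,J}H_k(\lambda)H_{k'}(\lambda')\int_{\mathcal B_{IJ}}\varphi\big(A_I(\lambda)\tilde w\big)\,\varphi\big(A_J(\lambda')\tilde w'-\mu b\big)\,d\tilde w\,d\tilde w'.$$

For any matrix $A$, inserting the factor $e^{-d^{180}\|y\|^2/2}\le1$ shows that

$$\int_{\|y\|\le d^{-80}}\varphi(Ay)\,dy\ge\tfrac12\det(A^\top A+d^{-20})^{-1/2}.$$

When $\|K\|\le4$, a shear of norm at most $5$ turns $A_I(\lambda)$ into $(\lambda-K_I)\oplus1$. The determinant above is then at most twice the left side of (B2). Rounding to the representative parameters leaves a residual $O(d^{-200})$, which changes the integrand by a factor $1+o(1)$. So, when $\|K\|,\|b\|\le4$, each pair of regular faces carrying a realized pair from the cell contributes at least $e^{-CL^2}$ to $Z$.

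The expectation of the integrand is a Gaussian density at zero. Its mean and covariance differ by $O(d^{-80})$ from those defining $\mathfrak p$ at a nearby critical pair. The latter mean is bounded, and the latter covariance is at least $cs^2/d\ge cd^{-13}$. The expectation is therefore $(1+o(1))\mathfrak p$, and (B3) applies.

Translate $\mathcal B_{IJ}$ by $d^{-79}$ times the sign vector of $O_I\times O_J$. This moves it into that orthant and changes $\Phi\circ T$ by a factor $1+o(1)$. The translated sets are disjoint, so we can change variables by $T$ in all terms at once. Equations (B4) and (B5) give, for the two kinds of cell,

$$\mathbb EZ\le e^{CL^2-cL^4}\qquad\text{and}\qquad\mathbb EZ\le e^{CL^4-d^{0.04}}.$$

There are polynomially many cells, and each face carries at most one stable equilibrium. The expected number of remaining erratic equilibria is thus at most $e^{-cL^4}$. This proves (15).
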